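\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\sD}{s_{\mathrm{D}}}
\newcommand{\sI}{s_{\mathrm{I}}}
\newcommand{\tT}{t_{\mathrm{T}}}
\newcommand{\tS}{t_{\mathrm{S}}}
\newcommand{\rD}{\mathsf{D}}
\newcommand{\rI}{\mathsf{I}}
\newcommand{\rT}{\mathsf{T}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\parenv}[1]{\left(#1\right)}
\newcommand{\floorenv}[1]{\left\lfloor #1\right\rfloor}

\title{A Short Proof of the Upper Bound on Codes Under the Damerau--Levenshtein Metric}
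\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Damerau--Levenshtein metric counts four kinds of errors: deletions, insertions, substitutions and adjacent transpositions. Ye and Ge proved that if the alphabet size $q$ and the number of errors of each kind are fixed, with $t$ errors in total, then a length-$n$ code correcting these errors has $O(q^n/n^t)$ codewords. Their proof combines a separate ball estimate for each kind of error with a linear programming bound. This paper gives a short, self-contained proof that needs neither. Every kind of error can turn a pair $ab$ of distinct symbols into a string beginning with $b$, so a single injection handles all four at once. The same injection proves the bound of Ye and Ge for binary codes correcting fixed numbers of deletions and asymmetric transpositions. For fixed numbers of deletions and ordinary transpositions, a small refinement matches or lowers their leading constants as $n\to\infty$.
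\end{abstract}

\section{Introduction}
A sequence may be corrupted by losing a symbol (a deletion), gaining a symbol (an insertion), having a symbol changed (a substitution), or having two unequal neighbors exchanged (an adjacent transposition, or simply a transposition). These four operations generate the Damerau--Levenshtein metric \cite{Damerau,Levenshtein}. We ask how large a code can be if it corrects a prescribed number of errors of each kind. The prescription matters: a code that corrects \emph{any} $t$ operations corrects $t$ substitutions and obeys the Hamming bound, but a code designed for, say, deletions and transpositions need not correct that many substitutions.

Upper bounds for deletion codes go back to Levenshtein \cite{Levenshtein}, who set aside the few sequences with few runs and applied sphere packing to the rest. A second method, which assigns weights to channel outputs and uses linear programming duality, was developed by Kulkarni and Kiyavash \cite{KK} and by Fazeli \emph{et al.} \cite{FVY}. Smagloy \emph{et al.} \cite{Smagloy} applied it to one deletion combined with substitutions. For a fixed number $t$ of transpositions alone and a fixed alphabet size $q$, the largest codes have size $\Theta(q^n/n^t)$; see Kova\v{c}evi\'c \emph{et al.} \cite{KKG}.

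Binary codes correcting one deletion together with several transpositions were constructed by Gabrys \emph{et al.} \cite{GYM}, with DNA-based storage in view. Wang \emph{et al.} \cite{WVT} gave separate budgets to the transpositions $01\to10$ and $10\to01$, and also proved a packing bound for transpositions combined with deletions of the symbol $0$. More recently, Bui \emph{et al.} \cite{Bui} constructed binary codes correcting any $t$ of the four operations with $2t\log n+O(\log\log n)$ redundant bits, for fixed $t\ge2$.

The general upper bound is due to Ye and Ge \cite[Theorem VI.1]{YeGe}. It states that when $q$ and the four error numbers are fixed, and the latter sum to $t\ge1$, every code $\cC$ of length $n$ correcting these errors satisfies
\begin{equation}\label{eq_main}
\abs{\cC}=O\parenv{q^n/n^t}.
\end{equation}
Their proof cuts a sequence into four pieces, one for each kind of error. To these pieces it applies the formula for insertion balls, the formula for Hamming balls, the bound of Hirschberg and Regnier \cite{HR} for deletion balls, and a count of simultaneous transpositions. It then defines weights as in \cite{FVY}, verifies their feasibility by tracking how errors change the number of runs, and estimates the resulting weighted binomial sum.

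In this paper we replace the four ball estimates by one observation. If $a\ne b$, then
$$
ab\to b,\qquad ab\to bab,\qquad ab\to ba,\qquad ab\to bb
$$
are a deletion, an insertion, a transposition and a substitution, and all four results begin with $b$. Such errors can therefore be located one after another by comparing input and output from the left. It follows that a sequence with $r\ge2t$ runs has at least $\binom{r-t}{t}$ outputs, whatever the mixture of errors. Ordinary sphere packing then gives \eqref{eq_main}, with no weights and no cited result.

Two ingredients are borrowed. The separation of codewords by their number of runs is Levenshtein's \cite{Levenshtein}, and Ye and Ge use it for block errors \cite[Section V]{YeGe}. Counting outputs by placing errors at separated runs is classical for deletions \cite{Levenshtein}. Closest to our count is \cite[Proposition 4]{KKG}, which obtains $\binom{r-t}{t}$ for transpositions alone by examining the first location at which two error patterns differ. Our contribution is the choice of the four rules above, which makes that argument work for arbitrary mixtures, including errors that change the length.

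\Cref{sec_prelim} contains the definitions and the packing inequality, and \Cref{sec_ball} gives the injection. The proof of \eqref{eq_main} is completed in \Cref{sec_main}. The next two sections are further applications. \Cref{sec_asym} reproves the bound for binary asymmetric transpositions \cite[Theorem VII.1]{YeGe}, and \Cref{sec_const} treats the asymptotic leading constants for deletions and transpositions of symbols or blocks. \Cref{sec_conclusion} closes with open questions.

\section{Preliminary}\label{sec_prelim}
Throughout, $q\ge2$, $\Sigma_q=\{0,1,\ldots,q-1\}$ and $[n]=\{1,\ldots,n\}$. A \emph{run} of $\bfx=x_1\cdots x_n\in\Sigma_q^n$ is a maximal substring of equal symbols, and $r(\bfx)$ is the number of runs. A \emph{boundary} of $\bfx$ is an index $i\in[n-1]$ with $x_i\ne x_{i+1}$, so $\bfx$ has $r(\bfx)-1$ boundaries. The \emph{redundancy} of a code $\cC\subseteq\Sigma_q^n$ is $\log(q^n/\abs{\cC})$, with logarithms to base $2$.

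\begin{definition}
Let $\sD,\sI,\tT,\tS$ be non-negative integers. The ball $\cB_{\sD,\sI,\tT,\tS}(\bfx)\subseteq\Sigma_q^{n-\sD+\sI}$ consists of the sequences reachable from $\bfx\in\Sigma_q^n$ using exactly $\sD$ deletions and $\sI$ insertions, together with at most $\tT$ transpositions and at most $\tS$ substitutions. A set $\cC\subseteq\Sigma_q^n$ is an $(\sD,\sI,\tT,\tS)$-correcting code if the balls of its elements are pairwise disjoint.
\end{definition}

The errors that we use always act on disjoint parts of $\bfx$. Our bounds therefore hold whatever order is imposed on the errors, and whether or not errors may overlap.

\subsection{The packing inequality}
Let $N(\rho)$ be the number of $\bfx\in\Sigma_q^n$ with $r(\bfx)\le\rho$. Suppose that the codewords of $\cC\subseteq\Sigma_q^n$ have pairwise disjoint balls in $\Sigma_q^m$, and that each codeword with more than $\rho$ runs has a ball of size at least $L>0$. There are at most $q^m/L$ such codewords, so
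\begin{equation}\label{eq_packing}
\abs{\cC}\le\frac{q^m}{L}+N(\rho).
\end{equation}
A standard exponential-moment estimate controls the last term.

\begin{lemma}\label{lem_fewruns}
For all $n\ge1$ we have $N(n/3)\le(0.95q)^n$.
\end{lemma}
\begin{IEEEproof}
Each symbol after the first continues the current run in one way and starts a new run in $q-1$ ways. Hence
$$
2^{-n/3}N(n/3)\le\sum_{\bfx\in\Sigma_q^n}2^{-r(\bfx)}=\frac q2\parenv{1+\frac{q-1}{2}}^{n-1}\le\parenv{\frac{3q}{4}}^n,
$$
and $2^{1/3}\cdot\frac34<0.95$.
\end{IEEEproof}

\section{On the Size of Mixed Error Balls}\label{sec_ball}
For distinct symbols $a$ and $b$, consider the rules
\begin{equation}\label{eq_rules}
\rD:\ ab\to b,\qquad \rI:\ ab\to bab,\qquad \rT:\ ab\to ba,\qquad \rS:\ ab\to bb.
\end{equation}
They perform one deletion, insertion, transposition and substitution, respectively.

\begin{definition}
A \emph{schedule} is a list $(e_1,\ldots,e_t)$ of rules from \eqref{eq_rules}. A \emph{placement} in $\bfx$ is a list $(i_1,\ldots,i_t)$ of boundaries of $\bfx$ with $i_{j+1}\ge i_j+2$ for all $j<t$. Their \emph{output} is the sequence obtained from $\bfx$ by simultaneously rewriting each of the disjoint pairs $x_{i_j}x_{i_j+1}$ by the rule $e_j$.
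\end{definition}

\begin{example}
The boundaries of $\bfx=0011201$ are $2,4,5,6$. With the schedule $(\rD,\rT)$, the placements $(2,4)$, $(2,5)$, $(2,6)$ and $(4,6)$ have outputs $012101$, $011021$, $011210$ and $001210$.
\end{example}

\begin{lemma}\label{lem_injection}
For a fixed sequence $\bfx$ and a fixed schedule, distinct placements have distinct outputs.
\end{lemma}
\begin{IEEEproof}
Let $(i_1,\ldots,i_t)$ and $(i'_1,\ldots,i'_t)$ first differ in entry $j$, say $i=i_j<i'_j$. Both placements rewrite the prefix $x_1\cdots x_{i-1}$ by the same $j-1$ rules at the same pairs, so both turn it into the same sequence $\bfu$. In the first output the symbol after $\bfu$ is $x_{i+1}$, because every right-hand side in \eqref{eq_rules} begins with $b$. In the second output it is the untouched symbol $x_i$. These symbols differ, since $i$ is a boundary.
\end{IEEEproof}

\begin{corollary}\label{cor_ball}
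Let $t=\sD+\sI+\tT+\tS\ge1$. If $\bfx$ has $r\ge2t$ runs, then
$$
\abs{\cB_{\sD,\sI,\tT,\tS}(\bfx)}\ge\binom{r-t}{t}.
$$
\end{corollary}
\begin{IEEEproof}
Fix a schedule in which $\rD,\rI,\rT,\rS$ occur $\sD,\sI,\tT,\tS$ times. All its outputs lie in the ball. From the ordered list of the $r-1$ boundaries, one can choose $t$ entries, no two consecutive, in $\binom{r-t}{t}$ ways. Each choice is a placement, so \Cref{lem_injection} applies.
\end{IEEEproof}

\section{Upper Bound on Codes Correcting All Four Kinds of Errors}\label{sec_main}
We can now prove \cite[Theorem VI.1]{YeGe}, with an explicit range of lengths.

\begin{theorem}\label{thm_main}
Let $q\ge2$, let $\sD,\sI,\tT,\tS$ be non-negative integers with sum $t\ge1$, and let $n\ge6t$. Every $(\sD,\sI,\tT,\tS)$-correcting code $\cC\subseteq\Sigma_q^n$ satisfies
$$
\abs{\cC}\le\parenv{\frac{6t}{n}}^tq^{n-\sD+\sI}+(0.95q)^n.
$$
In particular, $\abs{\cC}\le Kq^n/n^t$, where $K$ depends only on $q,\sD,\sI,\tT$ and $\tS$.
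\end{theorem}
\begin{IEEEproof}
If a codeword has $r>n/3$ runs, then $r-t\ge n/6\ge t$. By \Cref{cor_ball}, its ball has size at least
$$
\binom{r-t}{t}\ge\parenv{\frac{r-t}{t}}^t\ge\parenv{\frac{n}{6t}}^t.
$$
The first claim follows from \eqref{eq_packing} with $\rho=n/3$ and \Cref{lem_fewruns}. For the second, take $K=(6t)^tq^{\sI-\sD}+\max_{n\ge1}n^t(0.95)^n$.
\end{IEEEproof}

\section{Upper Bound on Codes Correcting Deletions and Asymmetric Transpositions}\label{sec_asym}
Let $q=2$. Following \cite{WVT,YeGe}, call $01\to10$ a \emph{$0$-right shift} and $10\to01$ a \emph{$0$-left shift}. Write $\cB_s^{t^+,t^-}(\bfx)$ for the set of sequences reachable from $\bfx$ using exactly $s$ deletions, at most $t^+$ shifts of the first kind and at most $t^-$ of the second. To prove \cite[Theorem VII.1]{YeGe}, we need only choose boundaries with the correct orientation.

\begin{theorem}\label{thm_asym}
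Let $s,t^+,t^-$ be non-negative integers with sum $t\ge1$, and let $n\ge18t$. If the sets $\cB_s^{t^+,t^-}(\bfx)$ for $\bfx\in\cC\subseteq\Sigma_2^n$ are pairwise disjoint, then
$$
\abs{\cC}\le\parenv{\frac{18t}{n}}^t2^{n-s}+(1.9)^n.
$$
In particular, $\abs{\cC}=O(2^n/n^t)$ for fixed $t$.
\end{theorem}
\begin{IEEEproof}
Fix an ordered list of $s$ deletions, $t^+$ $0$-right shifts and $t^-$ $0$-left shifts. It defines a schedule of rules $\rD$ and $\rT$. Let $\bfx$ have $r>n/3$ runs, and put $m=\floorenv{r/3}$, so that $m\ge n/9-1\ge n/18\ge t$. Number the boundaries $1,\ldots,r-1$ from the left. The pairs at these boundaries alternate between $01$ and $10$.

Given $c_1<\cdots<c_t$ in $[m]$, put the $j$-th error at the first of the two boundaries numbered $3c_j-2$ and $3c_j-1$ at which it can occur. No two chosen boundaries have consecutive numbers, so this is a placement, and it determines $c_1,\ldots,c_t$. By \Cref{lem_injection},
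$$
\abs{\cB_s^{t^+,t^-}(\bfx)}\ge\binom mt\ge\parenv{\frac{n}{18t}}^t.
$$
Now apply \eqref{eq_packing} and \Cref{lem_fewruns}.
\end{IEEEproof}

\begin{remark}
For $s=1$ and fixed $t^+,t^-$, the code of \cite{WVT} has redundancy $(1+t^++t^-)\log n+O(1)$. \Cref{thm_asym} thus recovers the conclusion of Ye and Ge that this is within an additive constant of the minimum.
\end{remark}

\section{Leading Constants for Codes Correcting Deletions and Transpositions}\label{sec_const}
Ye and Ge give explicit leading constants for codes correcting $s$ deletions and $\ell$ transpositions. We obtain constants that are at least as good by letting the schedule vary as well as the placement. Nothing in this section is needed for \Cref{thm_main,thm_asym}. Throughout, $s,\ell\ge0$ are integers and $t=s+\ell\ge1$.

\subsection{Errors on symbols}
\begin{lemma}\label{lem_sharp}
If $\bfx$ has $r\ge4t$ runs, then
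$$
\abs{\cB_{s,0,\ell,0}(\bfx)}\ge\binom ts\binom{r-3t+2}{t}.
$$
\end{lemma}
\begin{IEEEproof}
There are $\binom ts$ schedules with $s$ rules $\rD$ and $\ell$ rules $\rT$. There are $\binom{r-1-3(t-1)}{t}$ placements that leave at least three unused boundaries between any two used ones. We show that all combinations of the two have different outputs.

Take two combinations, and let $j$ be the first index with $(e_j,i_j)\ne(e'_j,i'_j)$. If $i_j\ne i'_j$, the proof of \Cref{lem_injection} applies unchanged. Otherwise $i_j=i'_j=i$ and, say, $e_j=\rD$ and $e'_j=\rT$. The schedules contain $\rD$ equally often, so $j<t$. Hence the next three boundaries $f<g<h$ after $i$ exist, and neither placement uses them. The substring $\bfv=x_{i+2}\cdots x_h$ is therefore untouched in both cases. It is not constant, because it contains $x_gx_{g+1}$.

With $ab=x_ix_{i+1}$, the two outputs begin with $\bfu b\bfv$ and $\bfu ba\bfv$ for a common sequence $\bfu$. If the outputs were equal, $\bfv$ would be a prefix of $a\bfv$. This forces $\bfv=a\cdots a$, a contradiction.
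\end{IEEEproof}

\begin{theorem}\label{thm_sharp}
Fix $q$, $s$ and $\ell$. As $n\to\infty$, every $(s,0,\ell,0)$-correcting code $\cC\subseteq\Sigma_q^n$ satisfies
$$
\abs{\cC}\le(1+o(1))\frac{s!\,\ell!\,q^{\ell}}{(q-1)^t}\cdot\frac{q^n}{n^t}.
$$
\end{theorem}
\begin{IEEEproof}
Put $p=1-1/q$ and $\rho=pn-n^{2/3}$. For uniformly random $\bfx\in\Sigma_q^n$, the differences $x_{i+1}-x_i$ modulo $q$ are independent and uniform. So $X=r(\bfx)-1$ is binomial with parameters $n-1$ and $p$. Hoeffding's inequality \cite{Hoeffding} states that $\Pr[X\le p(n-1)-\lambda]\le\exp(-2\lambda^2/(n-1))$ for $\lambda>0$. Taking $\lambda=n^{2/3}$ gives
$$
N(\rho)\le q^n\exp(-2n^{1/3})=o(q^n/n^t).
$$
By \Cref{lem_sharp}, we may apply \eqref{eq_packing} with $m=n-s$ and $L=(1-o(1))(pn)^t/(s!\,\ell!)$, which proves the claim.
\end{IEEEproof}

\begin{remark}
In place of our factor $s!\,\ell!$, Theorems IV.1, IV.2 and IV.3 of \cite{YeGe} have, in the limit of their auxiliary parameters, the factors $1$ (for $s=\ell=1$), $(4\ell)^\ell$ (for $s=1$, $\ell\ge1$) and $(2s)^s(4\ell)^\ell$ (for $s,\ell\ge1$). \Cref{thm_sharp} matches the first and lowers the other two, so it implies all three bounds for sufficiently large $n$. This comparison is asymptotic, and we make no claim about the particular starting lengths specified in those theorems.
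\end{remark}

\subsection{Errors on blocks}
A \emph{$k$-block deletion} removes $k$ consecutive symbols, and a \emph{$k$-block transposition} exchanges two adjacent substrings of length $k$.

\begin{corollary}\label{cor_block}
Fix $q$, $s$, $\ell$ and $k\ge1$. As $n\to\infty$, every code $\cC\subseteq\Sigma_q^n$ correcting $s$ $k$-block deletions together with at most $\ell$ $k$-block transpositions satisfies
$$
\abs{\cC}\le(1+o(1))\frac{s!\,\ell!\,k^t}{q^{sk}}\parenv{\frac{q^k}{q^k-1}}^t\frac{q^n}{n^t}.
$$
\end{corollary}
\begin{IEEEproof}
Let $m=\floorenv{n/k}$, and sort the codewords into $q^{n-km}$ classes by their last $n-km$ symbols. Read the first $km$ symbols of each codeword as $m$ symbols over an alphabet of size $q^k$. Deletions and transpositions of the new symbols are $k$-block errors, so each class becomes an $(s,0,\ell,0)$-correcting code. Apply \Cref{thm_sharp} to each class and add the bounds.
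\end{IEEEproof}

For $s,\ell\ge1$, this leading constant is smaller than that of \cite[Theorem V.1]{YeGe}, which has $(2s)^s(4\ell)^\ell$ in place of $s!\,\ell!$ and $q/(q-1)$ in place of $q^k/(q^k-1)$.

\section{Conclusion}\label{sec_conclusion}
Over a fixed alphabet, correcting a fixed mixture of $t$ deletions, insertions, transpositions and substitutions requires $t\log n-O(1)$ redundant bits. We have derived this theorem of Ye and Ge from one injection and the fact that few sequences have few runs.

The argument does not determine the mixtures for which this redundancy can be attained. Nor does it identify the best leading constant: for deletions alone, Cullina and Kiyavash \cite{CK} obtain a smaller constant than \Cref{thm_sharp} when $s>q$. It would be interesting to know whether their improvement persists in the presence of transpositions.

\end{document}
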